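# Convergence of Online Linear Discriminant Analysis from Small Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean flow of the online LDA algorithm of Hiraoka et al. has stable spurious solutions, and a small initial value was known to avoid them when one feature is extracted. For any number of features up to the rank of the between-class covariance $B$, we prove that the online algorithm itself converges to the set of true solutions with probability tending to one as a full-rank initial value shrinks. We assume i.i.d. nondegenerate samples with exponential tails, learning coefficients proportional to $t^{-a}$ with $2/3<a<1$, and either distinct leading eigenvalues of $B$ or initial columns of graded sizes. For two or more features, we also give data for which the mean flow reaches spurious solutions from every neighborhood of the origin.

## 1 Introduction

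Online linear discriminant analysis (LDA) learns $L$ features of $N$-dimensional data from one sample at a time. Hiraoka et al. [1] studied an algorithm that stores no $N\times N$ matrix. They classified the fixed points of its mean flow, found stable spurious ones, and suggested starting near the origin. Their proof for this scheme [1, Theorem 4] covers the flow with $L=1$.

The present paper justifies the scheme for every $L\le\operatorname{rank}B$ and for the random algorithm with its running means. The result is asymptotic in the size of the initial value. It needs the assumptions of Section 2.2 on the data and on decreasing learning coefficients, and the separation condition (4). We also show that the deterministic statement is false for every $L\ge2$.

The potential in [1] is also the orbital minimization functional [2]. It has no spurious local optimum for definite matrices [3], but $B$ is singular whenever there are at most $N$ classes. The guarantees for streaming generalized eigenproblems in [4][5] concern other algorithms.

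That small initial values make the rank grow one step at a time is a known idea. It was proved under alignment assumptions on the trajectory in [6], and under restricted isometry in [7]. Volumes of columns are used to compute such stages for another flow in [8]. Our escape argument adapts the center-stable manifold method of [9][10]. Results on avoiding unstable points [9][10][11] do not suffice here, because the spurious solutions are stable. We must show that each saddle is left *before the next feature appears*.

## 2 Online LDA Algorithm

Matrix norms are Frobenius norms. Singular values $\sigma_i(\cdot)$ and eigenvalues $\mu_i(\cdot)$ of symmetric matrices are listed in decreasing order.

### 2.1 Potential flow

Let $B\succeq0$ and $W\succ0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the generalized eigenvalues, with $Bp_i=\lambda_iWp_i$ and $p_i^TWp_j=\delta_{ij}$. Let $\mathcal A_k$ be the set of matrices $(p_1,\dots,p_k)Q$, over all such bases and all orthogonal $Q$. The *true solutions* are the points of $\mathcal A_L$.

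For a matrix $A$ with $N$ rows, put $J_B=A^TBA$, $J_W=A^TWA$ and

$$\phi(A)=\operatorname{Tr}\big[J_B(I-\tfrac12J_W)\big],\qquad G(A)=B-\tfrac12\big(BAA^TW+WAA^TB\big).\tag{1}$$

The flow of [1] is

$$\dot A=\tfrac12\nabla\phi(A)=G(A)A.\tag{2}$$

A *spurious solution* is an $N\times L$ local maximizer of $\phi$ outside $\mathcal A_L$.

### 2.2 Online algorithm and assumptions

At step $t$, a vector $x(t)$ and its class $c(t)\in\{1,\dots,M\}$ arrive. Let $\bar x(t)$ be the mean of the samples so far. Let $\bar x^c(t)$ be the mean of those in class $c$, with an arbitrary fixed value until that class appears. Put

$$B(t)=\frac1M\sum_c(\bar x^c(t)-\bar x(t))(\bar x^c(t)-\bar x(t))^T,\qquad w(t)=x(t)-\bar x^{c(t)}(t).$$

Let $G(t)$ be $G(A(t-1))$ with $B(t)$ and $w(t)w(t)^T$ in place of $B$ and $W$. The update [1, (8)], with a variable learning coefficient, is

$$A(t)=\big(I+\eta_tG(t)\big)A(t-1).\tag{3}$$

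No projection or regularization is added. We assume the following.

- **(A1)** The pairs $(x(t),c(t))$ are i.i.d., each class has probability $\pi_c>0$, and $\|x(t)\|$ has a finite exponential moment of some positive order.
- **(A2)** No class is concentrated on the zero set of a nonzero polynomial of degree at most two. For example, each class has a density.
- **(A3)** $\eta_t=\eta_0t^{-a}$, where $\eta_0>0$ is arbitrary and $2/3<a<1$.

Let $m^c$ be the class means, $m=\sum_c\pi_cm^c$ and $\xi(t)=x(t)-m^{c(t)}$. The covariances are

$$B=\frac1M\sum_c(m^c-m)(m^c-m)^T,\qquad W=\mathrm E\,\xi(t)\xi(t)^T.$$

By (A2), $W\succ0$. We always assume $L\le\operatorname{rank}B$. We call $\tau(t)=\eta_1+\dots+\eta_t$ the *clock time*.

## 3 Convergence from Small Initial Values

Fix a sufficiently small $\zeta>0$. Let $T$ be the first step from which $A(t)$ stays within distance $\zeta$ of $\mathcal A_L$.

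**Theorem 1** *Assume (A1)–(A3). Let the deterministic initial value $A(0)$ depend on $\epsilon$ so that $\sigma_j(A(0))=\epsilon^{s_j+o(1)}$, where $0<s_1\le\dots\le s_L$. Suppose that*

$$s_j<s_{j+1}\quad\text{or}\quad\mu_j(B)>\mu_{j+1}(B)\qquad\text{for each }j<L.\tag{4}$$

*Put $\ell=\log(1/\epsilon)$. The following hold as $\epsilon\to0$.*

1. *The probability that $\lim_{t\to\infty}\operatorname{dist}(A(t),\mathcal A_L)=0$ tends to one.*
2. *For some constant $C$, the probability that $\ell/C\le\tau(T)\le C\ell$ tends to one.*
3. *If $\lambda_1>\dots>\lambda_L$, then $\tau(T)/\ell\to d_0+\dots+d_{L-1}$ in probability. Here the $d_k$ solve the triangular system*

$$\sum_{k=0}^{j-1}\mu_{j-k}(B_k)\,d_k=s_j\quad(1\le j\le L),\qquad B_k=\sum_{i>k}\lambda_iWp_ip_i^TW.\tag{5}$$

**Corollary 1** *Assume (A1)–(A3), and let $Z$ be any $N\times L$ matrix of rank $L$. The conclusions hold for $A(0)=\epsilon Z$ if $\mu_1(B)>\dots>\mu_L(B)$. They hold for $A(0)=Z\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^L)$ without this condition.*

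By conditioning, assertion 1 also holds for a random $Z$ of rank $L$ that is independent of the data.

Theorem 1 is not a statement about following the flow. For example, take $L=2$, $B=\operatorname{diag}(2,1)$, $W=\operatorname{diag}(4,1)$ and $A(0)=\epsilon I$. The flow stays diagonal and needs time $(1+o(1))\ell$, whereas (5) gives $3\ell/4$. Moreover, the flow need not have any safe neighborhood of the origin.

**Theorem 2** *For every $L\ge2$ there are $W\succ0$ and $B\succeq0$ of size $N=L+1$, with $B$ of rank $L$ and with distinct positive eigenvalues, that have the following property. Every neighborhood of the origin contains a nonempty open set of initial values from which (2) converges to a stable spurious solution.*

Theorem 1 is proved in Sections 4–6, and Theorem 2 in Section 7.

## 4 Fixed Points and Their Excitation

### 4.1 Levels of the potential

Put $\Phi_k=\frac12(\lambda_1+\dots+\lambda_k)$ and $\Phi_0=0$.

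**Lemma 1** *Let $A$ be an $N\times k$ matrix, $1\le k\le L$.*

1. *$\phi(A)\le\Phi_k$, with equality exactly on $\mathcal A_k$.*
2. *If $J_B$ is singular or $J_W$ has an eigenvalue at least $2$, then $\phi(A)\le\Phi_{k-1}$.*
3. *A fixed point with $\phi(A)>\Phi_{k-1}$ satisfies $J_W=I$ and $BA=WAJ_B$.*
4. *If $A\in\mathcal A_k$, then $G(A)=\sum_{i>k}\lambda_iWp_ip_i^TW$ for the corresponding basis.*

*Proof.* After a rotation from the right, $A=U\operatorname{diag}(\sqrt{\omega_i})$, where $U=(u_1,\dots,u_k)$ satisfies $U^TWU=I$. Then

$$\phi(A)=\sum_i\omega_i(1-\omega_i/2)\,u_i^TBu_i.$$

Each factor $\omega_i(1-\omega_i/2)$ is at most $1/2$, with equality only at $\omega_i=1$. Ky Fan's maximum principle gives 1.

If some $\omega_i=0$ or $\omega_i\ge2$, that term is nonpositive and can be dropped. If $U^TBU$ is singular, its trace is at most $2\Phi_{k-1}$ by interlacing. This gives 2.

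At a fixed point, $A^TG(A)A=0$ reads $J_B(J_W-I)+(J_W-I)J_B=0$. Since $J_B\succ0$ by 2, we get $J_W=I$, and then (2) gives 3. Assertion 4 follows from $B=\sum_i\lambda_iWp_ip_i^TW$. ∎

For $\delta>0$, the set $K_k(\delta)=\{A\in\mathbb R^{N\times k}:\phi(A)\ge\Phi_{k-1}+\delta\}$ is therefore compact and consists of matrices of rank $k$. For $k=0$, both $K_0(\delta)$ and $\mathcal A_0$ consist of the empty matrix, at which $G=B$.

On the compact set $\mathcal A_k$, the matrix $G$ is positive semidefinite and has constant rank $\operatorname{rank}B-k$. Hence there is $\mu_*>0$ such that

$$G^2\succeq\mu_*G,\qquad\mu_1(G)\ge\mu_*\qquad\text{on }\mathcal A_k,\quad 0\le k<L.\tag{6}$$

### 4.2 Directions of the small columns

We must follow $k$ large columns together with the span of some very small ones. For $0\le k\le j\le L$, let $\mathcal M_{k,j}$ be the manifold of pairs $y=(\hat A,P)$. Here $\hat A$ is an $N\times k$ matrix of rank $k$, and $P$ is an orthogonal projector of rank $j$ with $P\hat A=\hat A$.

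Invertible matrices act smoothly on $\mathcal M_{k,j}$ by moving $\hat A$ and the range of $P$. The matrix $G=G(\hat A)$ induces the vector field

$$F(y)=\big(G\hat A,\ (I-P)GP+PG(I-P)\big).$$

It is linear in $B$. We write $F_{B'}$ and $G_{B'}$ when $B$ is replaced by a symmetric matrix $B'$.

Call a fixed point of $F$ *dominant* if $\hat A\in\mathcal A_k$ and

$$\operatorname{Tr}PG=\mu_1(G)+\dots+\mu_{j-k}(G).\tag{7}$$

The *center-stable subspace* at a fixed point is the spectral subspace of the Jacobian for the eigenvalues with nonpositive real part.

**Lemma 2** *Let $y$ be a nondominant fixed point with $\hat A\in K_k(\delta)$. There is a matrix $E$ such that, for $B'=EB+BE^T$, the vector $F_{B'}(y)$ is outside the center-stable subspace.*

*Proof.* First let $\hat A\notin\mathcal A_k$. By Lemma 1, we may rotate $\hat A$ so that its columns are $W$-orthonormal generalized eigenvectors. Some generalized eigenvector $p$, $W$-orthogonal to all of them, has a larger eigenvalue than one of the columns.

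Let $R_h$ be the $W$-orthogonal rotation of that column toward $p$ through the angle $h$. Then $\phi(R_h\hat A)-\phi(\hat A)$ is a positive multiple of $\sin^2h$. Let $J$ be the symmetric Jacobian of (2) at $\hat A$, and put $V=\frac{d}{dh}R_h\hat A|_{h=0}$. We get $\langle V,JV\rangle>0$, so $JV$ has a nonzero unstable component.

The matrix $R_h\hat A$ is a fixed point for $B_h=R_h^{-T}BR_h^{-1}$. The derivative $B'$ of $B_h$ at $h=0$ has the required form, and differentiation gives $G_{B'}(\hat A)\hat A=-JV$. The projection $y\mapsto\hat A$ maps the center-stable subspace of $F$ into that of (2). This proves the first case.

Now let $\hat A\in\mathcal A_k$. Then $P$ commutes with $G\succeq0$, and $G\hat A=0$. Since (7) fails, $G$ has unit eigenvectors $q\in\operatorname{range}P$ and $q'\in\ker P$, both orthogonal to the columns of $\hat A$, with eigenvalues $\mu'>\mu\ge0$.

By Lemma 1, $q'\in\operatorname{range}G\subset\operatorname{range}B$. Writing $q'=Bq''$ and $E=qq''^T$, we obtain $B'=qq'^T+q'q^T$. Since $B'\hat A=0$, we have $F_{B'}(y)=(0,B')$. Direct differentiation shows that this is an eigenvector of the Jacobian of $F$ with eigenvalue $\mu'-\mu>0$. ∎

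The perturbation $EB+BE^T$ results from moving each class mean $m^c$ in the direction $Em^c$. Thus the fluctuation of the running means excites every fixed point in Lemma 2.

## 5 Escape from Unstable Fixed Points

Put $n=\lceil\ell^{1/(1-a)}\rceil$, $\eta=n^{-a}$ and $t_0=\lceil\sqrt n\rceil$. Then $\tau(n)$ has order $\ell$, and $\log n$ has order $\log\ell$.

"With high probability" (w.h.p.) means with probability tending to one as $\epsilon\to0$. Constants $C$ do not depend on $\epsilon$. The symbol $\tilde O$ hides powers of $\log(n+t)$. Let $\mathcal F_t$ be generated by the first $t$ samples. We write

$$\int_t^{t'}g\,d\tau=\sum_{t<i\le t'}\eta_i\,g(i-1).$$

### 5.1 Size of the noise

Let $\Omega$ be the event on which the following bounds hold:

- $\|x(t)\|\le\log^2(n+t)$ for all $t$;
- all running means and class frequencies are within $t^{-1/2}\log t$ of their limits for $t\ge t_0$.

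By (A1) and the law of the iterated logarithm, $\Omega$ holds w.h.p.

Put $\Xi(t)=\xi(t)\xi(t)^T-W$ and $S_\Xi(A)=-\frac12(BAA^T\Xi+\Xi AA^TB)$. On $\Omega$, for $t>t_0$ and bounded $A=A(t-1)$, expansion gives

$$G(t)=G(A)+G_{B(t)-B}(A)+S_{\Xi(t)}(A)+\chi(t)+\tilde O(1/t).\tag{8}$$

Here $\chi(t)$ collects the products of $B(t-1)-B$ with $\Xi(t)$, and those of $\bar x^{c(t)}(t-1)-m^{c(t)}$ with $\xi(t)$. It is a martingale difference because $\mathrm E[\xi(t)\mid c(t)]=0$. Its conditional variance is $\tilde O(1/t)$ as long as the bounds above have held.

Let $D_cB$ be the derivative of $B$ with respect to $m^c$, including the dependence through $m$. The recursions for the means give, on $\Omega$,

$$B(t)-B(t-1)=\frac{\Lambda(t)}t+\tilde O(t^{-3/2}),\qquad\Lambda(t)=\frac{D_{c(t)}B[\xi(t)]}{\pi_{c(t)}}+\Lambda^{c(t)}.\tag{9}$$

The constant matrix $\Lambda^c$ is the first-order effect of shifting only the total mean by $m^c-m$. Thus $\mathrm E\Lambda(t)=0$.

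**Lemma 3** *Suppose that*

$$f(t)-f(t-1)=\eta_t\langle\Gamma(t-1),G(t)\rangle+O(\eta_t^2\|G(t)\|^2),$$

*where $\Gamma$ is adapted. Put $\dot f=\langle\Gamma,G(A)\rangle$ and fix $C$. With high probability,*

$$f(t')-f(t)=\int_t^{t'}\dot f\,d\tau+o(1)$$

*uniformly over all $t_0\le t\le t'$ such that $\|A\|,\|\Gamma\|\le C$ on $[t,t')$. For fixed $\epsilon$, almost surely on $\Omega$, the error converges as $t'\to\infty$ if these bounds hold forever.*

*Proof.* Set the error of a step to zero when the bounds fail before that step. By (8), each remaining error is $\eta_t\langle\Gamma,S_{\Xi(t)}(A)\rangle+\tilde O(t^{-a-1/2})$. The first terms form a martingale with total variance $O(\sum_{t>t_0}t^{-2a})=o(1)$. The second terms have absolute sum $o(1)$. Apply Doob's inequality and the martingale convergence theorem. ∎

By Taylor's formula, Lemma 3 applies on compact sets to smooth functions of $A$, of the spans of its columns, and of normalized blocks of its columns. In these cases $\dot f$ is the derivative along (2). In particular, $\dot\phi=2\|G(A)A\|^2$.

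It also applies to the logarithm of the volume spanned by a set of columns. There $\dot f=\operatorname{Tr}PG(A)$, where $P$ projects onto their span, however small the volume is.

### 5.2 Escape within a short window

Fix $k\le j\le L$, $\delta>0$ and $\Theta>0$. Let $t_0\le t_k\le t_k'\le\Theta n$ be stopping times. We may rotate $A$ from the right by an orthogonal matrix known at time $t_k$, since this commutes with (3).

Write $A=(\hat A,\check A)$, where $\hat A$ has $k$ columns. In the rest of this section we assume that, w.h.p.,

$$\operatorname{rank}A=L,\qquad\hat A\in K_k(\delta),\qquad\|\check A\|\le1/n\qquad\text{on }[t_k,t_k').\tag{10}$$

Let $P(t)$ project onto the span of the first $j$ columns, and put $y(t)=(\hat A(t),P(t))$. A *window* is a deterministic interval of steps whose clock length is $\log^2n+o(1)$.

**Lemma 4** *Every fixed point $y^*$ as in Lemma 2 has a neighborhood $U$ with the following property. For fixed $\theta>0$, the probability that a window lies in $[t_k,t_k')$ and that $y(t)\in U$ throughout it is $o(1)$, uniformly over windows in $[\theta n,\Theta n]$.*

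*Proof.* Choose $\gamma>0$ with $4\gamma<3a/2-1$. The center-stable manifold theorem [12] gives a locally invariant $C^3$ manifold tangent to the center-stable subspace. Take coordinates $(u,v)$ centered at $y^*$ in which this manifold is $u=0$. Writing $F=(F^u,F^v)$, we have $F^u(0,v)=0$.

We can choose inner products and $\kappa>0$ so that, on a small ball $U'$,

$$\langle h,\partial_uF^u\,h\rangle\ge2\kappa\|h\|^2,\qquad\langle h,\partial_vF^v\,h\rangle\le\gamma\kappa\|h\|^2.\tag{11}$$

Let $U$ be the ball of half the radius. In these coordinates, (8) gives

$$y(t)-y(t-1)=\eta_t\big\{F(y)+F_{B(t)-B}(y)+S_{\Xi(t)}(y)+\chi(t)+\tilde O(\eta)\big\}.\tag{12}$$

Here $y=y(t-1)$, and $S$ and $\chi$ now denote the induced tangent vectors.

Let $i_0$ be the start of the window. All martingale error terms below are stopped when $y$ leaves $U$, or when a bound in (10) or in the definition of $\Omega$ first fails. We derive consequences of the event in the lemma, discarding events of probability $o(1)$.

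*Step 1: the path is close to one known at time $i_0$.* Let $R(t)$ be the sum, from $i_0$ to $t$, of the terms of (12) other than $\eta_tF(y)$. Doob's inequality and $B(t)-B=\tilde O(n^{-1/2})$ give $R(t)=\tilde O(\sqrt\eta)$ on the window. Hence $y'=y-R$ satisfies

$$y'(t)=y'(t-1)+\eta_t\{F(y'(t-1))+\tilde O(\sqrt\eta)\}.$$

By (11), $\|u'(t)\|\ge(1+2\kappa\eta_t)\|u'(t-1)\|-\eta_t\tilde O(\sqrt\eta)$.

Let $i_1$ be the first step with $\tau(i_1)-\tau(i_0)\ge\kappa^{-1}\log n$. If $\|u'\|$ exceeded a suitable threshold of size $\tilde O(\sqrt\eta)$ on $[i_0,i_1]$, it would then grow at rate at least $\kappa$. The path would leave $U$ within the window. Therefore $u=\tilde O(\sqrt\eta)$ on $[i_0,i_1]$.

Define $\bar y=(0,\bar v)$ by

$$\bar v(i_0)=v(i_0),\qquad\bar v(t)=\bar v(t-1)+\eta_tF^v(0,\bar v(t-1)).$$

This path is $\mathcal F_{i_0}$-measurable. The second inequality in (11) and Gronwall's inequality give $v'-\bar v=\tilde O(\sqrt\eta\,n^\gamma)$. Thus $\bar y$ stays in $U'$ and

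$$\|y(t)-\bar y(t)\|\le r:=\sqrt\eta\,n^{2\gamma}\qquad(i_0\le t\le i_1).$$

From now on we condition on $\mathcal F_{i_0}$, and we may assume that $\bar y$ stays in $U'$.

*Step 2: staying forces a cancellation.* Evaluate $\partial_uF^u$ and the linear maps $B'\mapsto F^u_{B'}$ and $\Xi\mapsto S^u_\Xi$ at $\bar y(t-1)$. Call the results $H_t$, $\mathcal K_t$ and $\mathcal L_t$. Then

$$u(t)=(I+\eta_tH_t)u(t-1)+\eta_t\big\{\mathcal K_t[B(t)-B]+\mathcal L_t[\Xi(t)]+\chi'(t)+\tilde O(r^2)\big\}.$$

Here $\chi'$ is a martingale difference. We also stop it when $\|y-\bar y\|>r$, so that its conditional variance is $\tilde O(r^2)$.

Put $\Psi_{i_0}=I$ and $\Psi_t=\Psi_{t-1}(I+\eta_tH_t)^{-1}$. By (11), $\|\Psi_t\|\le Ce^{-\kappa(\tau(t)-\tau(i_0))}$. Multiply the recursion by $\Psi_t$, sum up to $i_1$, and insert (9). The end term $\Psi_{i_1}u(i_1)$ is $O(1/n)$. The sum containing $\chi'$ is $\tilde O(\sqrt\eta\,r)$ by Doob's inequality. Since $i_1-i_0=\tilde O(n^a)$, we obtain

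$$Y+\sum_{i_0<i\le i_1}Z_i=\tilde O\big(r^2+n^{a-3/2}\big),\tag{13}$$

where $Y$ is $\mathcal F_{i_0}$-measurable and

$$Z_i=\eta_i\Psi_i\mathcal L_i[\Xi(i)]+\frac1i\,\mathcal N_i[\Lambda(i)],\qquad\mathcal N_i=\sum_{t=i}^{i_1}\eta_t\Psi_t\mathcal K_t.$$

The $Z_i$ are not stopped. Given $\mathcal F_{i_0}$, they are independent and have mean zero.

*Step 3: the cancellation is unlikely.* Let $H$ and $\mathcal K$ be the values of $H_t$ and $\mathcal K_t$ at $y^*$. We have $EB+BE^T=\sum_cD_cB[Em^c]$. By Lemma 2, there are a class $c$ and a unit vector $e$ with $e^TH^{-1}\mathcal KD_cB\ne0$.

Suppose that $U'$ and a constant $\tau_0>0$ are small and that $n$ is large. Because $\Psi_t$ decays exponentially, $\mathcal N_i$ is then as close as we wish to $\int_0^\infty\exp(-hH)\mathcal K\,dh=H^{-1}\mathcal K$ whenever $\tau(i)-\tau(i_0)\le\tau_0$. There are at least $1/(C\eta)$ such indices $i$.

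For these indices, on $\{c(i)=c\}$, the variable $e^TZ_i$ is a polynomial of degree at most two in $\xi(i)$. Its linear part has norm at least $1/(Cn)$. By (A2), the variance in class $c$ is a positive definite form on such polynomials modulo constants. Hence

$$\Sigma^2:=\sum_i\operatorname{Var}(e^TZ_i)\ge\frac1{Cn^2\eta}=\frac{n^{a-2}}C.$$

As functions of one sample, all the $e^TZ_i$ belong to a fixed finite-dimensional space, on which the $L^2$ and $L^3$ norms are equivalent. Their $L^2$ norms are $O(\eta)$, so $\sum_i\mathrm E|e^TZ_i|^3\le C\eta\Sigma^2$.

The Berry–Esseen theorem bounds the Kolmogorov distance of $\sum_ie^TZ_i/\Sigma$ from the standard normal law by $C\sum_i\mathrm E|e^TZ_i|^3/\Sigma^3$. The conditional probability of (13) is therefore

$$\tilde O\Big(\frac{r^2+n^{a-3/2}+\eta}{\Sigma}\Big)=\tilde O\big(n^{1-3a/2+4\gamma}+n^{(a-1)/2}\big)=o(1).\qquad∎$$

### 5.3 Time spent away from dominant fixed points

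**Lemma 5** *Let $O$ be any neighborhood of the set of dominant fixed points. With high probability, the clock time in $[t_k,t_k')$ during which $y(t)\notin O$ is $o(\ell)$.*

*Proof.* Write $G=G(A)$. The interval has clock length $O(\ell)$. Lemma 3 for $\phi$ gives $\int\|GA\|^2d\tau=O(1)$, and so $\int\|GA\|\,d\tau=O(\sqrt\ell)$.

The derivative of $\operatorname{Tr}PG$ is $2\|(I-P)GP\|^2+O(\|GA\|)$. Hence $\int\|(I-P)GP\|^2d\tau=O(\sqrt\ell)$. Since $G(A)-G(\hat A)=O(n^{-2})$, it follows that

$$\int\|F(y)\|\,d\tau=O(\ell^{3/4}).$$

Divide $[\theta n,\Theta n]$ into windows, and consider those inside $[t_k,t_k')$. On all but $O(\ell^{7/8})$ of them, $\int\|F(y)\|\,d\tau\le\ell^{-1/8}$. The exceptional windows and the incomplete ones at the ends have total clock length $o(\ell)$.

On each remaining window, $y$ moves by $o(1)$ by Lemma 3, and $F(y)=o(1)$ at some step. By compactness, $y$ stays within $o(1)$ of a single fixed point with $\hat A\in K_k(\delta)$.

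Cover the compact set of these fixed points by the interior of $O$ and finitely many open neighborhoods $U$ from Lemma 4. By the Lebesgue number lemma, $y$ stays in one member of the cover during each remaining window. By Lemma 4 and Markov's inequality, the windows spent in some $U$ have total clock length $o(\ell)$ w.h.p.

Finally, the steps before $\theta n$ have clock length at most $C\theta^{1-a}\ell$, and $\theta$ is arbitrary. ∎

## 6 Growth of the Features

### 6.1 One stage

Write $\sigma_i(t)=\sigma_i(A(t))$. We say that a stopping time $t_k\ge t_0$ *opens stage $k$* if, for some constants $C$ and $\delta>0$, w.h.p.

$$\tau(t_k)\le C\ell,\qquad\|A(t_k)\|\le C,\qquad\phi(A(t_k))\ge\Phi_{k-1}+2\delta.$$

The last condition is omitted for $k=0$.

**Lemma 6** *Let $t_k$ open stage $k<L$, and suppose that $e^{-C\ell}\le\sigma_L(t_k)\le\sigma_{k+1}(t_k)\le e^{-\ell/C}$ w.h.p. For every sufficiently small constant $\varrho>0$, there is a stopping time $t_{k+1}$ which opens stage $k+1$ and has the following properties w.h.p.*

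1. *$\sigma_{k+1}(t_{k+1})$ lies between a positive constant and $2\varrho$.*
2. *On $[t_k,t_{k+1}]$, the matrix $G(A)$ spends clock time $o(\ell)$ outside any fixed neighborhood of $G(\mathcal A_k)$.*
3. *For $1\le i\le L-k$ and $t_k\le t\le t_{k+1}$,*

$$\log\frac{\sigma_{k+i}(t)}{\sigma_{k+i}(t_k)}=\int_{t_k}^t\mu_i(G(A))\,d\tau+o(\ell).\tag{14}$$

*Proof.* All assertions below hold w.h.p. Rotate $A(t_k)$ so that its columns are orthogonal and have decreasing lengths, and write $A=(\hat A,\check A)$ as before. Let $t_k'$ and $t_{k+1}$ be the first times after $t_k$ at which $\|\check A\|$ exceeds $1/n$ and $\varrho$, respectively. Truncate both at $\Theta n$, where $\Theta$ is a large constant.

*Boundedness.* While $A$ is bounded, $\eta_tG(t)=o(1)$ on $\Omega$. So the steps are small and the rank is preserved. Let $k\ge1$, and consider the times up to $t_{k+1}$ and up to the first exit of $\hat A$ from $K_k(\delta)$, inclusive. At these times Lemma 3 gives $\phi(A)\ge\Phi_{k-1}+2\delta-o(1)$. Also $|\phi(A)-\phi(\hat A)|\le C\varrho^2$. For small $\varrho$, no exit can occur. Hence (10) holds.

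*Growth up to $1/n$.* For $1\le i\le L-k$, put

$$I_i(t)=\int_{t_k}^t(\mu_1+\dots+\mu_i)(G(A))\,d\tau.$$

The volume of the first $k+i$ columns is at most $\sigma_1\cdots\sigma_{k+i}$, with equality at $t_k$. By Lemma 3, Lemma 5 and (7), its logarithm increases by $I_i(t)+o(\ell)$ for $t\le t_k'$. Since $\sigma_1,\dots,\sigma_k$ are bounded above and away from zero, $\log(\sigma_{k+1}\cdots\sigma_{k+i})$ increases by at least $I_i(t)-o(\ell)$.

Conversely, by Lemma 3 and Ky Fan's principle, the logarithm of the volume of any $i$ columns of $\check A$ increases by at most $I_i(t)+o(1)$. Interlacing and the Cauchy–Binet formula give

$$(\sigma_{k+1}\cdots\sigma_{k+i})(t)\le(\sigma_1\cdots\sigma_i)(\check A(t))\le C(\sigma_{k+1}\cdots\sigma_{k+i})(t_k)\,e^{I_i(t)}.$$

Taking differences in $i$ proves (14) up to $t_k'$.

By (6) and Lemma 5, $I_1(t_k')\ge\mu_*(\tau(t_k')-\tau(t_k))-o(\ell)$. Thus (14) gives $\tau(t_k')\le C\ell$, with $C$ independent of $\Theta$. We choose $\Theta$ so large that $t_k'\le\Theta n/2$. The growth rates are bounded, so also $\tau(t_k')-\tau(t_k)\ge\ell/C$.

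*Growth from $1/n$ to $\varrho$.* With $G=G(A)$, the derivative of $\log\|\check A\|$ is

$$h=\frac{\operatorname{Tr}\check A^TG\check A}{\|\check A\|^2},\qquad\text{and}\qquad\dot h=2\Big(\frac{\|G\check A\|^2}{\|\check A\|^2}-h^2\Big)+O(\|GA\|).$$

The clock average of the bounded quantity $h$ over $[t_k,t_k']$ is at least $\mu_*-o(1)$. So $h\ge3\mu_*/4$ during a positive fraction of this interval. By Lemma 5, at one such time $t''<t_k'$ we also have

$$\phi(A(t''))\ge\Phi_k-\mu_*\varrho^2/4.$$

Lemma 3 then gives $\phi(\hat A)\ge\Phi_k-C\varrho^2$ on $[t'',t_{k+1}]$. For small $\varrho$, the matrix $A$ is therefore as close as we wish to $\mathcal A_k\times\{0\}$ on this interval. By (6),

$$\dot h\ge2h(\mu_*-h)-\mu_*^2/10.$$

This is positive for $2\mu_*/5\le h\le4\mu_*/5$. The steps of $h$ are $o(1)$, so Lemma 3 forbids a descent from $3\mu_*/4$ to $\mu_*/2$. Hence $h\ge\mu_*/2$ on $[t'',t_{k+1}]$.

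It follows that $\|\check A\|$ reaches $\varrho$ within clock time $O(\log n)=o(\ell)$ after $t_k'$, before the truncation. In this period every column volume changes by a factor $e^{o(\ell)}$. By the Cauchy–Binet formula, so does every singular value. This proves 2 and 3.

On $[t'',t_{k+1}]$, the derivative of $\phi(A)-\frac12\mu_*\|\check A\|^2$ is at least $(2h^2-\mu_*h)\|\check A\|^2\ge0$. Therefore

$$\phi(A(t_{k+1}))\ge\Phi_k+\mu_*\varrho^2/4-o(1),$$

and $t_{k+1}$ opens stage $k+1$. Matrices of rank at most $k$ have $\phi\le\Phi_k$, so $\sigma_{k+1}(t_{k+1})$ is bounded away from zero. It is at most $\|\check A\|\le2\varrho$. ∎

### 6.2 Proof of Theorem 1

We first treat the steps up to $t_0$. On $\Omega$, as long as $\|A\|\le e^{-s_1\ell/2}$, we have $G(t)=B(t)+\tilde O(e^{-s_1\ell})$. The eigenvalues of $I+\eta_tG(t)$ then lie between $1-e^{-s_1\ell/2}$ and $1+\eta_t\tilde O(1)$. Since $\tau(t_0)=O(\sqrt\ell)$, induction gives

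$$\log\sigma_j(t_0)=-s_j\ell+o(\ell).$$

Thus $t_0$ opens stage $0$, and Lemma 6 applies. That stage lasts for clock time $s_1\ell/\mu_1(B)+o(\ell)$. By (14), for $j<L$,

$$\frac1\ell\log\frac{\sigma_j(t_1)}{\sigma_{j+1}(t_1)}=s_{j+1}-s_j+s_1\frac{\mu_j(B)-\mu_{j+1}(B)}{\mu_1(B)}+o(1).$$

The limit is positive by (4).

The rates in (14) are ordered, so $\log(\sigma_j/\sigma_{j+1})$ decreases by at most $o(\ell)$ in each stage $k<j$. Consequently, $\sigma_{j+1}\le e^{-\ell/C}$ when stage $j$ opens. The bound $\sigma_L\ge e^{-C\ell}$ also persists by (14). We may therefore apply Lemma 6 successively, and we obtain a time $t_L$ which opens stage $L$.

By Lemmas 1 and 3, w.h.p. $A(t)$ stays in the compact set $K_L(\delta)$ for all $t\ge t_L$. By Lemma 1, $\phi$ has finitely many critical values on this set. Choose $\delta'>0$ so that $\{\phi\ge\Phi_L-2\delta'\}$ lies within distance $\zeta$ of $\mathcal A_L$ and contains no fixed points outside $\mathcal A_L$.

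Lemma 5 with $k=j=L$ shows that $\phi$ exceeds $\Phi_L-\delta'$ within clock time $o(\ell)$ after $t_L$. By Lemma 3, it then stays above $\Phi_L-2\delta'$ forever.

On this event, the last assertion of Lemma 3 shows that $\phi(A(t))$ converges and that $\int^\infty\|G(A)A\|^2d\tau<\infty$. Since $\tau(t)\to\infty$, some limit point is a fixed point, and hence lies in $\mathcal A_L$. So $\phi(A(t))\to\Phi_L$, which proves assertion 1.

Every point of $\mathcal A_L$ has $\sigma_L\ge\mu_1(W)^{-1/2}$, whereas $\sigma_L(t_L)\le2\varrho$. For small $\zeta$ and $\varrho$, this gives $T>t_L$. Thus $\tau(T)=\tau(t_L)+o(\ell)$, and assertion 2 follows.

If $\lambda_1>\dots>\lambda_L$, then $G(\mathcal A_k)=\{B_k\}$ for $k<L$. The quantity $\log\sigma_j$ rises from $-s_j\ell+o(\ell)$ at $t_0$ to $O(1)$ at $t_j$. Summing (14) over the stages gives

$$\sum_{k<j}\mu_{j-k}(B_k)\big(\tau(t_{k+1})-\tau(t_k)\big)=s_j\ell+o(\ell).$$

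The diagonal entries $\mu_1(B_k)$ of this system are positive. Assertion 3 follows. ∎

## 7 When Noise Is Absent

We now prove Theorem 2. In this section $t$ is the time of the flow, and the auxiliary notation is new.

For the gradient flow of a real analytic function, every local maximizer is Lyapunov stable [13]. By Łojasiewicz's inequality (see [13]), bounded solutions converge, and all critical points near a given one have the same value. Hence spurious solutions are stable, and the initial values that lead to them form an open set. It suffices to find one such initial value in each neighborhood of the origin.

### 7.1 The example

First take $L=2$. For small $\nu>0$ and much smaller $\beta\ge0$, put $\alpha=\frac12\exp(-2/\nu^3)$ and

$$b=(1,0,0)^T,\qquad b'=(-\nu,1,0)^T,\qquad b''=(0,0,1)^T-3b',$$

$$B=bb^T+\beta\,b'b'^T,\qquad W=\alpha\,bb^T+b'b'^T+b''b''^T.$$

The generalized eigenvalues are $1/\alpha$, $\beta$ and $0$. The eigenvectors are $p_1=\alpha^{-1/2}(1,\nu,0)^T$, $p_2=(0,1,3)^T$ and $p_3=(0,0,1)^T$.

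At the fixed point $A^\circ=(0,p_2)$, the Jacobian is symmetric and block diagonal, with blocks $bb^T$ and $\frac12bb^T+O(\beta)$. Its largest eigenvalue $1$ is simple, and the others are below $2/3$.

By the strong unstable manifold theorem [12], the orbits with $A(t)-A^\circ=O(e^{3t/4})$ as $t\to-\infty$ form a curve tangent to $(b,0)$. Its compact pieces depend continuously on $\beta$. Its two branches differ only in the sign of the first column. Let $\Gamma_\beta$ be the branch leaving in the direction $(b,0)$.

**Lemma 7** *If $\nu>0$ and then $\beta>0$ are small enough, $\Gamma_\beta$ converges, up to a rotation from the right, to $(p_1,\rho p_3)$ with $\rho^2>2$.*

*Proof.* Rotate $A$ from the right into the form $\begin{pmatrix}s&0\\v&z\end{pmatrix}$, with $s>0$ and $v,z\in\mathbb R^2$. Put

$$\bar v=\binom\nu0,\quad e=v-s\bar v,\quad D=\begin{pmatrix}10&-3\\-3&1\end{pmatrix},\quad f=sDe,\quad q=1-\alpha s^2.$$

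The squared $W$-norms of the columns are $\alpha s^2+e^TDe$ and $z^TDz$. Constants below are independent of $\nu$ and $\beta$, unless they carry the subscript $\nu$.

*Step 1: growth when $\beta=0$.* In these variables, (2) becomes

$$\kappa:=\frac{\dot s}s=q+\tfrac12\bar v^Tf-\tfrac12e^TDe,\qquad\dot e=-\tfrac12(s^2I+zz^T)De-\dot s\bar v,\qquad\dot z=\tfrac12(z^TDe)\,v.\tag{15}$$

On $\Gamma_0$ we have $s\to0$, $e\to0$ and $z\to(1,3)^T$ as $t\to-\infty$. Follow the orbit while $q\ge1/2$, $\|z\|\le4$ and $|\kappa-q|\le1/6$. Then $\kappa\ge1/3$, so $s$ can serve as time.

For $\|e\|_D=(e^TDe)^{1/2}$, equation (15) gives $\frac d{ds}\|e\|_D\le-s\|e\|_D/C+C\nu$. Hence

$$\|e\|\le\frac{C\nu s}{1+s^2},\qquad\|f\|\le\frac{C\nu s^2}{1+s^2},\qquad\kappa-q=O(\nu^2).$$

Next put $g=f+2q\bar v$. Then $\dot g=-\frac12s^2Dg+O(\nu+\nu^3s^2)$, so $\|g\|\le C(\nu/s^2+\nu^3)$ for $s\ge1$. Substitution in $\dot z=\frac12(z^Tf)(\bar v+e/s)$ yields

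$$\frac{dz}{d\log s}=\begin{cases}O(\nu^2s^2)&(s\le1),\\-\bar v\bar v^Tz+O(\nu^2/s^2+\nu^4)&(s\ge1).\end{cases}$$

For small $\nu$, the assumed bounds on $z$ and $\kappa$ therefore persist until $q=1/2$, that is, until $\log s=\nu^{-3}$. By then the main term has multiplied $z_1$ by $\exp(-1/\nu)$, and the errors total $O(\nu)$. So

$$z=(0,3)^T+O(\nu).\tag{16}$$

*Step 2: saturation when $\beta=0$.* The deficit $\frac1{2\alpha}-\phi$ equals

$$\Delta_0=\frac{q^2}{2\alpha}+\frac12s^2e^TDe.$$

It decreases from a value at most $\frac1{8\alpha}+1$. From now on, therefore, $|q|\le0.6$ and $\|e\|\le C$.

Before the compensating rotation, the velocity of the first column is $(\dot s,-\frac12s^2De)$. Also $s|q|\le|\dot s|+Cs^2\|De\|$ by (15). Thus $\Delta_0\le C\|\dot A\|^2$. Since $\dot\Delta_0=-2\|\dot A\|^2$, we have $\Delta_0\to0$, and the remaining length of the orbit is at most $C\alpha^{-1/2}$.

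Finally, $\|\dot z\|\le\|z\|(\nu s+C)\|\dot A\|/s^2$. Integration shows that (16) holds in the limit as well.

*Step 3: capture when $\beta>0$.* Put $p=(s-\alpha^{-1/2},e)$. Consider the region

$$\|z-(0,3)^T\|\le r_0,\qquad\|p\|\le r_1.$$

Here $r_0$ is a small absolute constant, $\nu$ is much smaller than $r_0$, and $r_1$ is small depending on $\nu$. In this region $\Delta_0$ and $\|\nabla\Delta_0\|^2$ are comparable to $\|p\|^2$, with constants depending on $\nu$. Hence

$$\dot\Delta_0\le-\Delta_0/C_\nu+C_\nu\beta^2,\qquad\|\dot A\|\le C_\nu(\sqrt{\Delta_0}+\beta).$$

Also $\|\dot z\|\le(1+\|v\|/s)\|\dot A\|\le2\|\dot A\|$.

By Step 2 and continuity in $\beta$, the orbit $\Gamma_\beta$ reaches a point which satisfies (16) and at which $\|p\|$ is as small as we wish. After a further time $O_\nu(\log(1/\beta))$, the inequalities above give $p=O_\nu(\beta)$. During this time $z$ moves by less than $\nu$.

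The full deficit $\Delta=\frac1{2\alpha}-\phi$ is

$$\Delta=\Delta_0+\beta z_1^2\big(\tfrac12z^TDz-1\big)+\beta e_1z_1\,e^TDz-\beta e_1^2\big(1-\tfrac12\alpha s^2-\tfrac12e^TDe\big).$$

At the point just reached, $\Delta\le C\beta\nu^2$.

At $z=(0,3)^T$ we have $\frac12z^TDz-1=7/2$. The last two terms of $\Delta$ are $O_\nu(\sqrt\beta)(\|p\|^2+\beta z_1^2)$. So are their derivatives along the dilation $(p,z_1)\mapsto(1+h)(p,z_1)$. For small $r_0$, $r_1$ and $\beta$, the following therefore hold throughout the region:

- $\Delta\ge\frac12\Delta_0+3\beta z_1^2$;
- the derivative of $\Delta$ along the dilation is at least $\Delta$;
- the dilation moves $A$ at speed at most $2\|p\|+|z_1|\le\sqrt{\Delta/\beta}$.

Consequently $\|\nabla\phi\|\ge\sqrt{\beta\Delta}$. The remaining length of the orbit in the region is then at most $2\sqrt{\Delta/\beta}=O(\nu)$. Also $\|p\|\le C_\nu\sqrt\Delta<r_1$. So the orbit never leaves the region, and it converges to a point with $\Delta=0$. There $p=0$, $z_1=0$ and $z_2=3+O(\nu)$. ∎

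At the limit in Lemma 7, $\phi=\Phi_1$ and $J_W$ has an eigenvalue greater than $2$. By Lemma 1, it is a spurious solution.

### 7.2 Proof of Theorem 2

Fix a neighborhood of the origin. Start the flow with one column on a small circle about the origin in the span of $p_1$ and $p_2$. Since $\phi>0$ on this circle, Lemma 1 shows that every such solution converges to $\pm p_1$ or $\pm p_2$.

The basins of $p_1$ and $-p_1$ are disjoint open sets, exchanged by a change of sign. They cannot cover the connected circle. Hence some solution $a(t)$ starting on it converges to $p_2$.

Take a small ball about $A^\circ$, and a time $t_*$ after which $(0,a(t))$ stays in the concentric ball of half the radius. Let $A_h(t)$ be the solution with $A_h(t_*)=(hb,a(t_*))$. For small $h>0$, its initial value $A_h(0)$ lies in the given neighborhood of the origin.

Inside the ball, the difference $A_h(t)-(0,a(t))$ satisfies a linear equation whose matrix is close to the Jacobian at $A^\circ$. A narrow cone about the top eigenvector $(b,0)$ is invariant for this equation, and vectors in it grow at rate at least $3/4$. Thus $A_h$ leaves the ball.

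As $h\to0$, the exit times tend to infinity. Any limit of the exit points therefore has a backward orbit which approaches $A^\circ$ at rate at least $3/4$. Such a limit lies on $\Gamma_\beta$ or on its mirror image. By Lemma 7 and openness, some $A_h$ converges to a spurious solution. This proves the case $L=2$.

For $L>2$, use $B\oplus\operatorname{diag}(2,\dots,L-1)$ and $W\oplus I$. Start from $A_h(0)\oplus h'I$ with small $h'>0$. The blocks evolve separately, and the second converges to $I$. The limit has $\phi=\Phi_{L-1}$, and its $J_W$ has an eigenvalue greater than $2$. It is spurious by Lemma 1. The positive eigenvalues of the first block of the between-class matrix are close to $1$ and $0$, so all $L$ positive eigenvalues are distinct. ∎

## 8 Conclusion

Under (A1)–(A3) and (4), a small initial value protects online LDA from spurious solutions with probability tending to one, for every $L\le\operatorname{rank}B$. The features appear one at a time. Between two appearances, the fluctuation of the running means is enough to bring the existing features to the best subspace. For the flow with $L\ge2$, smallness alone gives no such guarantee.

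Several questions remain. Theorem 1 gives no explicit size of $\epsilon$ for a prescribed failure probability. It does not cover the constant learning coefficient used in [1], or exponents $a$ outside $(2/3,1)$. We also do not know whether (4) can be dropped, although graded initial columns always satisfy it.
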